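# Ensemble sampling for nonlinear bandits: perturbations need not be redrawn

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyse ensemble sampling over an arbitrary finite model class $\mathcal F$, with an arbitrary random regulariser. Let $\mathcal X$ be the set of actions, $T$ the horizon and $d$ the generalised eluder dimension of $\mathcal F$. We show that an ensemble of size $d\log|\mathcal X|\cdot\operatorname{polylog}(|\mathcal F|T)$, trained with inflated reward perturbations that are never redrawn, behaves like a collection of freshly perturbed fits. This holds however the data are collected. Consequently, ensemble sampling has $\sqrt T$ regret whenever a fresh fit is optimistic with constant probability on every fixed design. The factor $d\log|\mathcal X|$ is necessary up to logarithms. In particular, and in contrast to the linear case, the ensemble size must depend on the number of actions.

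## 1 Introduction

Ensemble sampling (Lu and Van Roy, 2017) trains several models, each with its own random regulariser and its own noise on the rewards, and lets a randomly chosen model pick each action. Its ideal counterpart is perturbed-history exploration (Kveton et al., 2019), which redraws all perturbations and fits a new model in every round. An ensemble keeps its perturbations, so each model's objective changes by only one term per round. That saving matters chiefly for nonlinear models, which is where ensembles are used (Osband et al., 2016, 2018).

Keeping the perturbations creates feedback: they influence the actions, and hence the data on which the same models are trained. Janz, Litvak and Szepesvári (2024) showed that, for linear models in dimension $k$, an ensemble of size about $k\log T$ withstands this feedback. Janz, Akhavan and Szepesvári (2026) sharpened the resulting regret bound, and asked whether similar mechanisms operate in nonlinear settings.

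Both proofs use that each model is a linear function of a $k$-dimensional random walk. For a general class, the perturbation is a random walk in the linear span of $\mathcal F$, whose dimension can be exponential in $d$. The fitted model is a discontinuous function of that walk. Existing nonlinear results need models that are close to linear and ensembles larger than the number of actions (Sun et al., 2025).

We control the feedback without any linear, convex or smooth structure in the class. Theorem 1 says that the fraction of ensemble members with a given property is essentially the probability that a fresh fit has it. Theorem 3 turns this into a regret bound, and Theorem 5 gives a lower bound on the ensemble size. The main tool is a law of large numbers for Gaussian random walks that share adaptively chosen step directions (Theorem 6). It is logarithmic in the dimension and independent of the number of steps.

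## 2 Nonlinear ensemble sampling

This section gives the setting, the algorithm and the results, and then compares them with earlier work. Our notation is as follows.

**Sets and constants.** We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes a universal constant that may change between occurrences.

**Vectors and matrices.** For a vector or a matrix, $\|\cdot\|$ is the largest absolute value of an entry.

**Minimisers.** A $\tau$-minimiser of $L$ is a point $f$ with $L(f)\le\min L+\tau$.

**Probability.** We write $\mathbf 1[\cdot]$ for an indicator and $\mathsf N(K)$ for an independent centred Gaussian vector with covariance $K$.

### 2.1 Problem setting: stochastic bandits with a general model class

Let $\mathcal X$ and $\mathcal F\subset[-1,1]^{\mathcal X}$ be finite. For a model stored on a computer, $\log|\mathcal F|$ and $\log|\mathcal X|$ are at most the numbers of bits in its weights and in one input.

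In round $t\in[T]$, the environment offers a nonempty set $\mathcal X_t\subset\mathcal X$. This set may depend on everything generated so far, including the learner's perturbations. The learner plays $X_t\in\mathcal X_t$ and observes $Y_t$.

**Assumption 1.** There is an $f^\star\in\mathcal F$ with $Y_t=f^\star(X_t)+Z_t$, where $Z_t$ is 1-subgaussian conditionally on everything generated before it.

The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f^\star(x)-f^\star(X_t)\Big).$$

For a sequence $x_1,\dots,x_T\in\mathcal X$, define the sensitivities
$$\rho_t=\max_{f\in\mathcal F}\frac{(f(x_t)-f^\star(x_t))^2}{1+\sum_{s\le t}(f(x_s)-f^\star(x_s))^2}.\tag{1}$$
Let $d\ge1$ be an upper bound on $\sum_t\rho_t$ over all such sequences. This is a version, centred at $f^\star$, of the generalised eluder dimension (Agarwal et al., 2023). Up to logarithmic factors, it is at most the eluder dimension of Russo and Van Roy (2013); see Kong et al. (2021).

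### 2.2 Algorithm: ensemble sampling

The inputs are an ensemble size $m$, a noise scale $r\ge1$, a tolerance $\tau>0$ and the law of a random regulariser $\phi:\mathcal F\to[0,\infty]$. We require only that $\phi(f^\star)\le B$ almost surely, for some number $B$. Infinite values allow each member to search its own subclass.

> **Algorithm 1.** Draw independent copies $\phi^1,\dots,\phi^m$ of $\phi$. For $t\ge0$, let $f^j_t$ be any $\tau$-minimiser of
> $$L^j_t(f)=\phi^j(f)+\frac1{2r^2}\sum_{s\le t}\big(f(X_s)-Y_s-rU^j_s\big)^2 .$$
> In each round $t$:
> 1. Draw $J_t$ uniformly from $[m]$.
> 2. Play the $X_t\in\mathcal X_t$ that maximises $f^{J_t}_{t-1}$, breaking ties by a fixed order, and observe $Y_t$.
> 3. Draw independent standard Gaussians $U^1_t,\dots,U^m_t$.

The *fresh loss* $L'_t$ is built from the same data, with a new regulariser and new Gaussians that are independent of everything else. Its minimiser $f'_t$ is the model that perturbed-history exploration would use. For $A\subset\mathcal F$, set
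$$P_t(A)=\mathbb P\big(\text{every }11\tau\text{-minimiser of }L'_t\text{ lies in }A\ \big|\ (X_s,Y_s)_{s\le t}\big).$$
Let $P^0_t(A)$ be the same probability with each $Y_s$ replaced by $f^\star(X_s)$. It is a function of $X_1,\dots,X_t$ alone.

The margin $11\tau$ can be removed by breaking near-ties at random. We say that $\phi$ *has $(\sigma,\varepsilon)$ tie-breaking* if it is a nonnegative regulariser plus the term $\sigma(\ell-\gamma_f)$. Here $\ell=\log(2|\mathcal F|/\varepsilon)$, and the $\gamma_f$ are standard Gumbel variables clamped to $[-\ell,\ell]$, independent of each other and of the rest of $\phi$.

### 2.3 Guarantees for nonlinear ensemble sampling

For $\varepsilon,\delta\in(0,1)$, write
$$\beta=B+\log\frac{16T|\mathcal F|}{\varepsilon\delta}.$$

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal A$ be a nonempty family of subsets of $\mathcal F$. Suppose that $\tau\le\beta$, $r\ge12\beta/\tau$ and*
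$$m\ge\frac{C\beta^{16}}{\tau^{10}\varepsilon^4}\Big(d\log(2|\mathcal X|)+\log|\mathcal A|\Big).\tag{2}$$
*Let the actions be chosen by Algorithm 1, or by any other rule based on the past. Then, with probability at least $1-\delta$, for all $0\le t<T$ and $A\in\mathcal A$,*
$$\frac1m\sum_{j=1}^m\mathbf 1[f^j_t\in A]\ \ge\ \max\{P_t(A),P^0_t(A)\}-\varepsilon .$$

**Corollary 2.** *Suppose also that $\mathcal A$ is closed under complements, that $\phi$ has $(\sigma,\varepsilon)$ tie-breaking and that $\tau=\sigma\varepsilon/11$. Then, on the same event, for all $0\le t<T$ and $A\in\mathcal A$,*
$$\Big|\frac1m\sum_{j=1}^m\mathbf 1[f^j_t\in A]-\mathbb P\big(f'_t\in A\mid(X_s,Y_s)_{s\le t}\big)\Big|\le3\varepsilon .$$

A regret bound needs a further hypothesis, because with a badly chosen regulariser even fresh fits fail to explore. Ours concerns one regression on a fixed design and involves no adaptivity.

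**Assumption 2.** There is a $p\in(0,1]$ such that, for every fixed sequence of $t<T$ actions and every $x\in\mathcal X$,
$$P^0_t(A_x)\ge p,\qquad\text{where } A_x=\{f\in\mathcal F:f(x)\ge f^\star(x)\}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $T\ge2$. Suppose the conditions of Theorem 1 hold with $\varepsilon=p/2$, $\delta=1/T$ and $\mathcal A=\{A_x:x\in\mathcal X\}$. Then Algorithm 1 satisfies*
$$\mathbb E R(T)\le\frac{55\,r}{p}\sqrt{\beta dT}.$$

For constant $p$ and $\tau$, an ensemble of size $O(\beta^{16}d\log(2|\mathcal X|))$ thus gives regret $O(\beta^{3/2}\sqrt{dT})$. The regret bound does not grow with $m$.

Here are two nonlinear families that satisfy Assumption 2. The first is a symmetrised form of the randomised prior functions of Osband et al. (2018).

**Proposition 4.**

(a) *Let $\mathcal H\subset[-\frac12,\frac12]^{\mathcal X}$ be any finite class, with any penalty $\phi_0:\mathcal H\to[0,\infty)$. Let $g\in[-\frac12,\frac12]^{\mathcal X}$ be a random function such that $g+f^\star$ and $g-f^\star$ always lie in $\mathcal H$, and their laws are within total variation distance $1/2$. Each member draws $g$ and an independent uniform sign $\xi$. It fits $f=\xi(h-g)$ over $h\in\mathcal H$, with penalty $\phi_0(h)$ and $(\sigma,\frac18)$ tie-breaking. Then Assumption 2 holds with $p=1/8$ and $\tau=\sigma/88$.*

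(b) *Let $\mathcal X=\mathbb F_2^k$ and $\mathcal F=\{x\mapsto y_x(\theta\cdot x):\theta\in\mathbb F_2^k\}$, for arbitrary injective payoffs $y_x:\mathbb F_2\to[-1,1]$. Let $\phi$ consist of $(1,\frac18)$ tie-breaking alone. Then Assumption 2 holds with $p=1/4$ and $\tau=1/88$, and one may take $d=Ck\log^2(2T)$.*

In (a), every $f-f^\star$ is a difference of two elements of $\mathcal H$, so $d$ is governed by $\mathcal H$. For an example of the total variation condition, let $f^\star$ be a combination of fixed features with coefficients $\theta_i\in\kappa\mathbb Z$. Let $g$ have independent coefficients, each uniform on at least $4\sum_i|\theta_i|/\kappa$ consecutive points of $\kappa\mathbb Z$.

In (b), there are $2^k$ actions and the span of $\mathcal F$ has dimension at least $2^k-1$. Nevertheless, $\operatorname{poly}(k,\log T)$ members suffice.

The product $d\log|\mathcal X|$ in (2) cannot be avoided.

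**Theorem 5.** *Let $D,k,T$ be positive integers with $k\ge\log(4D)$ and $Dk\ge8$. There are a class, a regulariser and noiseless rewards with*
$$d\le CD\log(1+T),\qquad\log|\mathcal X|\le Ck\log\log(Dk),\qquad B+\log|\mathcal F|\le C\log(Dk),$$
*for which Assumption 2 holds with $p=1/4$ and $\tau=1/11$ for every $r\ge1$. Yet, whenever $m\le Dk/8$, an environment that sees only the actions can force*
$$\mathbb ER(T)\ge\tfrac18\big(T-\lceil m\log(8m)\rceil-D\lceil Br^2\rceil\big).$$

**Remark 1.** On these instances $\beta=O(\log(DkT))$, so the two bounds on $m$ agree up to logarithmic factors. Taking $D=1$ and $T=k^2$ shows that no ensemble size polynomial in $d$, $\log|\mathcal F|$ and $\log T$ alone is enough for Theorem 3.

**Remark 2 (Limitations).** The exponents in (2) are large and have not been optimised, and $\beta$ is typically proportional to the number of parameters. For linear classes, the specialised results below are better in both ensemble size and regret. The reward noise must be inflated by a factor of order $\beta/\tau$. Finally, members must be approximate global minimisers, and we do not address how to find them.

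### 2.4 Comparison to related results

**Remark 3 (Linear models).** In dimension $k$, Janz, Litvak and Szepesvári (2024) obtain regret $\tilde O(k^{5/2}\sqrt T)$ with order $k\log T$ members. Janz, Akhavan and Szepesvári (2026) improve the regret to $\tilde O(k^{3/2}\sqrt T)$. Hwang and Oh (2026) reduce the ensemble size to order $k\log k+k\log\log T$ by occasionally redrawing the perturbations. All three rely on the closed form of ridge regression.

**Remark 4 (Few actions).** Lu and Van Roy (2017) and Qin et al. (2022) compare an ensemble with fresh samples through a union bound over the vectors of action counts. This costs order $|\mathcal X|\log T$ members. The ensembles of Lee and Oh (2024), and those of Sun et al. (2025) for generalised linear models and wide networks, also grow linearly with the number of actions. To our knowledge, Theorem 1 is the first result for general model classes that is logarithmic in $|\mathcal X|$ and polylogarithmic in $T$.

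**Remark 5 (Fresh perturbations).** Ishfaq et al. (2021) study perturbed least squares over classes of bounded eluder dimension, under a hypothesis of the same kind as Assumption 2. They redraw all noise and refit in every episode, so the feedback studied here does not arise.

**Remark 6 (Borrowed ideas).** Viewing the perturbations as Brownian increments follows Janz, Akhavan and Szepesvári (2026). We also use Maurey's sampling argument (Pisier, 1981), sensitivity sampling (Langberg and Schulman, 2010; Kong et al., 2021), Gaussian interpolation for soft maxima (Chatterjee, 2005) and the perturbed test function method (Kushner, 1984). The step from optimism to regret follows Agrawal and Goyal (2013) and Abeille and Lazaric (2017).

## 3 Analysis of nonlinear ensemble sampling

Section 3.1 states a master theorem that makes no reference to bandits. Sections 3.2 and 3.3 deduce Theorems 1 and 3, and Sections 3.4 and 3.5 prove the master theorem. The remaining proofs are in the appendices.

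### 3.1 Master theorem: a law of large numbers for adaptively steered walks

Let $I$ be a finite set and fix $\psi\in[0,1]^I$. For $g\in[-\infty,\infty)^I$ with at least one finite entry, define
$$\pi_i(g)=\frac{e^{g_i}}{\sum_le^{g_l}},\qquad\Psi(g)=\sum_i\psi_i\pi_i(g).$$

Let $(\mathcal G_s)$ be a filtration, and suppose the following.

- The starting points $b^1,\dots,b^m$ are $\mathcal G_0$-measurable, i.i.d. vectors of the above kind.
- Each step direction $v_s$ is $\mathcal G_{s-1}$-measurable and lies in a fixed set of at most $n$ vectors in $\mathbb R^I$.
- Each $U_s\in\mathbb R^m$ is standard Gaussian, $\mathcal G_s$-measurable and independent of $\mathcal G_{s-1}$.

For a fixed $t$, put
$$G^j=b^j+\sum_{s\le t}U^j_sv_s,\qquad K=\sum_{s\le t}v_sv_s^{\mathsf T}.$$
For a deterministic covariance $K'$, let $\bar\Psi(K')=\mathbb E\Psi(b^1+\mathsf N(K'))$.

**Theorem 6 (Master theorem).** *Let $\Sigma\ge1$, $V\ge1$ and $\varepsilon\in(0,1)$. The probability that*
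$$\max_iK_{ii}\le\Sigma,\qquad\sum_{s\le t}\|v_s\|^2\le V\qquad\text{and}\qquad\frac1m\sum_{j}\Psi(G^j)\ge\bar\Psi(K)+\varepsilon$$
*all hold is at most*
$$\exp\Big(\frac{CV\Sigma^3}{\varepsilon^2}\log(2|I|)\log(n+1)-\frac{m\varepsilon^2}{432\,\Sigma}\Big).$$

**Remark 7.** There can be $n^t$ sequences of directions, too many for a union bound. Their covariance paths, however, have short approximate descriptions. Two walks with close covariance paths need not themselves be close. The proof shows that this weak form of closeness still controls averages over the ensemble.

### 3.2 Proof of Theorem 1: the ensemble tracks a fresh fit

Write $v_x(f)=(f(x)-f^\star(x))/r$, and define the following functions of $f$:
$$q_t=\sum_{s\le t}v_{X_s}^2,\qquad S^j_t=\sum_{s\le t}U^j_sv_{X_s},\qquad\Xi_t=\sum_{s\le t}Z_sv_{X_s}.$$
Dropping a term that does not depend on $f$, we have
$$L^j_t=\phi^j+\tfrac12q_t-S^j_t-\Xi_t/r.\tag{3}$$

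Call member $j$ *tame* if $S^j_t(f)\le q_t(f)/8+4\beta$ for all $t$ and $f$. Let $\mathcal E$ be the event that $|\Xi_t(f)|\le q_t(f)/8+4\beta$ for all $t$ and $f$. Set $\mathcal C_t=\{f:q_t(f)\le48\beta\}$.

**Lemma 7.** *We have $\mathbb P(\mathcal E)\ge1-\delta/8$, and each member is tame with probability at least $1-\varepsilon\delta/16$. On $\mathcal E$, every tame member has $f^j_t\in\mathcal C_t$ for all $t$. The statements about members also hold for a fresh fit, conditionally on the data, with either choice of labels.*

*Proof.* For each $f$, the processes $\exp(S^j_t/4-q_t/32)$ and $\exp(\pm\Xi_t/4-q_t/32)$ are supermartingales. Ville's inequality and $|\mathcal F|e^{-\beta}\le\varepsilon\delta/16$ give the probabilities. For a tame member, on $\mathcal E$, equation (3) gives
$$L^j_t(f)-L^j_t(f^\star)\ge q_t(f)/4-8\beta-B.$$
Outside $\mathcal C_t$, this exceeds $3\beta\ge\tau$. The argument for a fresh fit is the same. ∎

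The next lemma, proved in Appendix A, lets us replace $q_t$ by an element of a small deterministic family.

**Lemma 8.** *For $\alpha\in(0,1)$, there is a deterministic family $\mathcal Q$ of functions on $\mathcal F$, all vanishing at $f^\star$, with*
$$\log|\mathcal Q|\le Cd\,\alpha^{-2}\log(8|\mathcal F|)\log(1+T|\mathcal X|),$$
*such that every possible $q_t$ satisfies $|\tilde q-q_t|\le\alpha(1+q_t)$ for some $\tilde q\in\mathcal Q$.*

*Proof of Theorem 1.* Take
$$\alpha=\frac{\tau}{49\beta},\qquad\eta=\frac\beta\tau,\qquad\Sigma=65\beta\eta^2,\qquad V=d\Sigma .$$

*A union bound.* Fix $t$, $A\in\mathcal A$ and $\tilde q\in\mathcal Q$. On the set $I=\{f:\tilde q(f)\le50\beta\}$, which contains $f^\star$, define
$$\tilde L^j=\phi^j+\tfrac12\tilde q-S^j_t,\qquad G^j(f)=-\eta\big(\tilde L^j(f)+6\tau\mathbf 1[f\in A]\big).$$
These $G^j$ have the form required by Theorem 6. The step directions are the restrictions of $\eta v_{X_s}$ to $I$, we have $n=|\mathcal X|$, and $\mathcal G_{s-1}$ contains everything generated before $U_s$.

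Let $\psi$ be the indicator of $I\setminus A$, and apply Theorem 6 with $\varepsilon/2$. The positive term in its exponent is at most $Cd\Sigma^4\beta\varepsilon^{-2}\log(2|\mathcal X|)$, and so is $\log(2T|\mathcal Q|/\delta)$. Moreover, $\Sigma^5\beta=65^5\beta^{16}/\tau^{10}$. Hence, by (2), with probability at least $1-\delta/2$ the event in Theorem 6 occurs for no triple $(t,A,\tilde q)$.

By Markov's inequality, with probability at least $1-\delta/4$, at most $\varepsilon m/4$ members fail to be tame. We work on these two events and on $\mathcal E$.

*Choosing $\tilde q$.* Given $t$, take $\tilde q$ as in Lemma 8. Then $\mathcal C_t\subset I\subset\{q_t\le64\beta\}$. On $I$, we have $|\tilde q-q_t|\le2\tau$ and $|\Xi_t|/r\le12\beta/r\le\tau$. Therefore
$$|\tilde L^j-L^j_t|\le2\tau\quad\text{on }I.\tag{4}$$
The same holds for a fresh loss, with either choice of labels.

By (1), for $f\in I$ and $s\le t$,
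$$v_{X_s}(f)^2\le\rho_s\big(1+q_t(f)\big)\le65\beta\rho_s .$$
Thus the first two conditions of Theorem 6 hold. The third must fail, so
$$\frac1m\sum_j\Psi(G^j)\le\bar\Psi(K)+\varepsilon/2.\tag{5}$$

*The left side of (5).* Suppose that $j$ is tame and $f^j_t\notin A$. Then $f^j_t\in I$, and (4) gives $\tilde L^j(f)\ge\tilde L^j(f^j_t)-5\tau$ for every $f\in I$. For $f\in A\cap I$, it follows that $G^j(f)\le G^j(f^j_t)-\beta$. Hence $\Psi(G^j)\ge1-|\mathcal F|e^{-\beta}\ge1-\varepsilon/16$, and
$$\frac1m\sum_j\Psi(G^j)\ge\frac1m\sum_j\mathbf 1[f^j_t\notin A]-\frac\varepsilon4-\frac\varepsilon{16}.$$

*The right side of (5).* Let $G'$ be built from the fresh perturbations. Then $\bar\Psi(K)$ is the expectation of $\Psi(G')$ with the data held fixed. Suppose that $f'_t\in\mathcal C_t$ and that all $11\tau$-minimisers of $L'_t$ lie in $A$. By (4), every $f\in I\setminus A$ has $\tilde L'(f)\ge\tilde L'(f'_t)+7\tau$, and hence $G'(f)\le G'(f'_t)-\beta$. So $\Psi(G')\le\varepsilon/16$. With Lemma 7, this gives
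$$\bar\Psi(K)\le1-\max\{P_t(A),P^0_t(A)\}+\varepsilon/8.$$
Inserting the last two displays into (5) completes the proof. ∎

### 3.3 Proof of Theorem 3: regret bound

Let $x^\star_t$ be optimal in $\mathcal X_t$, and define
$$\omega_t(x)=\max_{f\in\mathcal C_{t-1}}|f(x)-f^\star(x)|.$$
Call member $j$ *useful* in round $t$ if $f^j_{t-1}\in A_{x^\star_t}\cap\mathcal C_{t-1}$. On the event used to prove Theorem 1, the fraction of useful members is at least $p-\varepsilon-\varepsilon/4\ge p/3$.

Suppose that this fraction is at least $p/3$, which is determined before $J_t$ is drawn. Among the useful members, let $f$ be one whose greedy action $x$ has the smallest $\omega_t(x)$. Then
$$\omega_t(x)\le\frac3p\,\mathbb E_t\,\omega_t(X_t),$$
where $\mathbb E_t$ averages over $J_t$. If also $\hat f=f^{J_t}_{t-1}$ lies in $\mathcal C_{t-1}$, then
$$f^\star(x^\star_t)\le f(x)\le\hat f(x)+2\omega_t(x)\le\hat f(X_t)+2\omega_t(x)\le f^\star(X_t)+\omega_t(X_t)+2\omega_t(x).$$

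Each of our two suppositions fails with probability at most $1/T$, the second by Lemma 7. The regret of a round is at most 2. Therefore
$$\mathbb ER(T)\le4+\frac7p\,\mathbb E\sum_t\omega_t(X_t).$$
By (1), $\omega_t(X_t)^2\le\rho_t(5+48r^2\beta)\le53r^2\beta\rho_t$. Cauchy–Schwarz bounds the sum by $r\sqrt{53\beta dT}$, which gives the result. ∎

### 3.4 Setting up to prove Theorem 6: templates and derivatives

The first ingredient is a short description of a covariance path. It is proved in Appendix A.

**Lemma 9.** *Let $\mathcal W\subset[-1,1]^I$, $\Sigma\ge1$ and $\zeta\in(0,1]$, and put $N=\lceil22V\Sigma\zeta^{-2}\log(2|I|)\rceil$. Let $w:(0,V]\to\mathcal W$ be piecewise constant, with $\int_0^Vw_i^2\le\Sigma$ for every $i$. Then there is a $\tilde w:(0,V]\to\mathcal W$, constant on each of $N$ equal subintervals, such that*
$$\Big\|\int_0^\theta\big(ww^{\mathsf T}-\tilde w\tilde w^{\mathsf T}\big)\Big\|<\zeta\quad\text{for all }\theta\in[0,V].$$

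We call any $\mathcal W$-valued function that is constant on these subintervals a *template*.

The second ingredient bounds the derivatives of $\pi$. For a vector $y$ and a matrix $E$, write $\partial_y=\sum_iy_i\partial_i$ and $\Delta_E=\sum_{i,l}E_{il}\partial_i\partial_l$.

**Lemma 10.** *Let $\mu_i(g)=\mathbb E\pi_i(g+\mathsf N(K'))$ for some covariance $K'$. Then*
$$|\Delta_E\mu_i|\le8\|E\|\mu_i,\qquad\sum_i|\partial_y\mu_i|\le2\sum_i\mu_i|y_i|,$$
$$\sum_i|\partial_y\Delta_E\mu_i|\le48\|E\|\sum_i\mu_i|y_i|,\qquad\sum_i|\partial_y^2\Delta_E\mu_i|\le384\|E\|\sum_i\mu_iy_i^2 .$$
*Moreover, for any covariances $K'$ and $K''$,*
$$\big|\mathbb E\Psi(g+\mathsf N(K'))-\mathbb E\Psi(g+\mathsf N(K''))\big|\le4\|K'-K''\|.\tag{6}$$

*Proof.* The right sides of the first four bounds are linear in $\mu$, so it suffices to treat $\mu=\pi$. From $\partial_y\pi_i=\pi_i(y_i-\sum_l\pi_ly_l)$, induction gives
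$$\partial_{y^1}\cdots\partial_{y^k}\pi_{i_0}=\sum_{i_1,\dots,i_k}\pi_{i_0}\cdots\pi_{i_k}\prod_{l=1}^k\big(y^l_{i_0}+\dots+y^l_{i_{l-1}}-l\,y^l_{i_l}\big).$$
The product expands into monomials whose coefficients have absolute sum $2^kk!$. By linearity, we may replace $y^1(y^2)^{\mathsf T}$ by $E$, and then bound each entry of $E$ by $\|E\|$. Taking $k=2,1,3,4$ gives the four bounds, using $2|y_iy_l|\le y_i^2+y_l^2$ for the last.

For (6), the derivative in $u$ of $\mathbb E\Psi(g+\mathsf N(uK'+(1-u)K''))$ is $\frac12\mathbb E\Delta_{K'-K''}\Psi$. Now apply the first bound. ∎

### 3.5 Proof of Theorem 6

Replace $v_s$ by zero from the first step at which including it would violate one of the first two conditions. This change is predictable and does not affect the event in question. We may therefore assume that both conditions always hold. Set
$$\kappa=\frac{\varepsilon}{12\Sigma},\qquad\zeta=\frac\kappa{400},\qquad\lambda=\frac\kappa9 .$$

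*Continuous time.* Join the partial sums of the $U_s$ by independent Brownian bridges. This gives an $m$-dimensional Brownian motion $W$ on $[0,t]$ with $W_s-W_{s-1}=U_s$. It is Brownian for the filtration that, at time $u$, contains $\mathcal G_{\lfloor u\rfloor}$ and the past of $W$.

Let $a_u=v_s$ for $u\in(s-1,s]$, and define
$$G^j_u=b^j+\int_0^ua\,dW^j,\qquad\theta_u=\int_0^u\|a\|^2 .$$
Then $G^j_t=G^j$ and $\theta_t\le V$.

Let $w=v_s/\|v_s\|$ on $(\theta_{s-1},\theta_s]$, and $w=0$ on $(\theta_t,V]$. Put $K(\theta)=\int_0^\theta ww^{\mathsf T}$, so that $K(\theta_u)=\int_0^uaa^{\mathsf T}$ and $K(V)=K$. The path $w$ takes values in a fixed set $\mathcal W$ of at most $n+1$ vectors. There are therefore at most $(n+1)^N$ templates, with $N$ as in Lemma 9.

*A corrected forecast.* Fix a deterministic template $\tilde w$, and let $\tilde K(\theta)=\int_0^\theta\tilde w\tilde w^{\mathsf T}$. Define
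$$E_u=K(\theta_u)-\tilde K(\theta_u),\qquad\tilde a_u=\|a_u\|\,\tilde w(\theta_u).$$
Then $\dot E=aa^{\mathsf T}-\tilde a\tilde a^{\mathsf T}$. Let $u_*$ be the first time at which $\|E_u\|\ge\zeta$, or $t$ if there is none.

If the remaining steps followed the template, the expected final value of $\pi_i$ would be
$$\mu_i(\theta,g)=\mathbb E\pi_i\big(g+\mathsf N(\tilde K(V)-\tilde K(\theta))\big).$$
This function has bounded derivatives of every order in $g$. It is piecewise $C^1$ in $\theta$, with $\partial_\theta\mu_i=-\frac12\partial^2_{\tilde w}\mu_i$. Evaluate everything at $(\theta_u,G^j_u)$. Itô's formula gives
$$d\mu_i=\partial_a\mu_i\,dW^j+\tfrac12\Delta_{\dot E}\mu_i\,du,$$
$$d(\Delta_E\mu_i)=\partial_a\Delta_E\mu_i\,dW^j+\Delta_{\dot E}\mu_i\,du+\tfrac12\Delta_{\dot E}\Delta_E\mu_i\,du .$$

The drift of $\mu_i$ need not be small, since only $E$, and not $\dot E$, is small. It cancels in the corrected forecast $\hat\mu_i=\mu_i-\frac12\Delta_E\mu_i$:
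$$d\hat\mu_i=\big(\partial_a\mu_i-\tfrac12\partial_a\Delta_E\mu_i\big)dW^j-\tfrac14\big(\partial_a^2-\partial_{\tilde a}^2\big)\Delta_E\mu_i\,du .\tag{7}$$

*A supermartingale.* Define
$$c_i=\psi_i-\kappa\big(K_{ii}(\theta_u)+\tilde K_{ii}(\theta_u)\big),\qquad M^j=\sum_ic_i\hat\mu_i,\qquad\Gamma^j=\sum_i\mu_i\big(a_i^2+\tilde a_i^2\big).$$
Up to time $u_*$, we have $K_{ii}+\tilde K_{ii}\le3\Sigma$. Hence $\psi_i-\varepsilon/4\le c_i\le\psi_i$ and $|c_i|\le1$. Lemma 10 also gives $|\hat\mu_i-\mu_i|\le4\zeta\mu_i$.

By (7), Lemma 10 and $\dot c_i=-\kappa(a_i^2+\tilde a_i^2)$, the drift of $M^j$ is at most
$$96\zeta\,\Gamma^j-\kappa(1-4\zeta)\Gamma^j\le-\tfrac12\kappa\Gamma^j .$$
The coefficient of $dW^j$ has absolute value at most
$$(2+24\zeta)\sum_i\mu_i|a_i|\le3\sqrt{\Gamma^j}.$$
Different members are driven by different coordinates of $W$, so their cross-variations vanish. Since $\frac92\lambda^2=\frac12\lambda\kappa$, the bounded process $\exp(\lambda\sum_jM^j)$, stopped at $u_*$, is a supermartingale.

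The initial values $M^j_0$ are i.i.d. in $[0,1]$, with mean $\bar\Psi(\tilde K(V))$. Hoeffding's lemma and Markov's inequality give
$$\mathbb P\Big(\frac1m\sum_jM^j_{u_*}\ge\bar\Psi(\tilde K(V))+\frac\varepsilon2\Big)\le\exp\Big(\frac{m\lambda^2}8-\frac{m\lambda\varepsilon}2\Big)\le\exp\Big(-\frac{m\varepsilon^2}{432\,\Sigma}\Big).\tag{8}$$

*Conclusion.* On every outcome, Lemma 9 provides a template with $\|K(\theta)-\tilde K(\theta)\|<\zeta$ for all $\theta$. For that template, $u_*=t$ and $\|\tilde K(V)-\tilde K(\theta_t)\|\le2\zeta$. Applying (6) twice gives
$$M^j_t\ge\sum_i\psi_i\mu_i-\frac\varepsilon4-4\zeta\ge\Psi(G^j)-\frac\varepsilon4-12\zeta,\qquad\bar\Psi(\tilde K(V))\le\bar\Psi(K)+4\zeta .$$
Since $16\zeta\le\varepsilon/4$, the event in the theorem implies the event in (8) for some template. Finally, $N\le CV\Sigma^3\varepsilon^{-2}\log(2|I|)$, and a union bound over the templates finishes the proof. ∎

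## 4 Discussion

For classes of bounded eluder dimension, the feedback between an ensemble and its data can be controlled without knowing how a fit depends on its perturbations. What remains is Assumption 2, a property of one regression on a fixed design. Theorem 5 identifies a cost that is absent in the linear case: a sufficiently rich action set lets the environment target members individually.

Three questions remain. The first is the correct power of $\log|\mathcal F|$ in (2). The second is whether Theorem 1 holds without inflation. The true reward noise is shared by all members, so it does not average out in (8), and we dealt with it by taking $r$ large. The third is whether there is a similar statement for models trained by gradient descent to a local minimum.

## A Proofs of Lemmas 8 and 9: two sampling arguments

*Proof of Lemma 8.* Put $\Lambda=3\alpha^{-2}\log(8|\mathcal F|)$. Let $\mathcal Q$ consist of all sums of at most $6\Lambda d$ functions $kv_x^2$, with $k\in[T]$ and $x\in\mathcal X$. This family has the stated size.

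Given $x_1,\dots,x_t$, let $k_s$ be the largest element of $[T]$ with $k_s\Lambda\rho_s\le1$, or $1$ if there is none. Then $1/k_s\le1/T+2\Lambda\rho_s$. Form $\tilde q$ by including each term $k_sv_{x_s}^2$ independently with probability $1/k_s$.

The expected number of terms is at most $3\Lambda d$, so $\tilde q\in\mathcal Q$ with probability at least $1/2$. Now fix $f$. We have $\mathbb E\tilde q(f)=q_t(f)$, and by (1) each term with $k_s>1$ is at most $(1+q_t(f))/\Lambda$. Bernstein's inequality gives
$$\mathbb P\big(|\tilde q(f)-q_t(f)|>\alpha(1+q_t(f))\big)\le2e^{-\Lambda\alpha^2/3}=\frac1{4|\mathcal F|}.$$
A suitable $\tilde q$ therefore occurs with probability at least $1/4$. ∎

*Proof of Lemma 9.* Let $h=V/N$. On each subinterval, set $\tilde w$ equal to the value of $w$ at an independent uniform point of that subinterval.

Fix an entry $(i,l)$. The contributions $h\tilde w_i\tilde w_l$ of the subintervals are independent, and their means are the corresponding integrals of $w_iw_l$. Each has absolute value at most $h$, and their variances sum to at most $h\int_0^Vw_i^2\le h\Sigma$.

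By the maximal form of Bernstein's inequality, the error in this entry exceeds $\zeta/2$ at some grid point with probability at most
$$2\exp\Big(-\frac{\zeta^2}{11h\Sigma}\Big)\le\frac1{2|I|^2}.$$
Hence some $\tilde w$ has error at most $\zeta/2$ in all entries at all grid points. Between grid points, the error changes by at most $2h<\zeta/2$. ∎

## B Proofs of Corollary 2 and Proposition 4

**Lemma 11.** *Let $\phi$ have $(\sigma,\varepsilon)$ tie-breaking, and fix all of the fresh loss except the Gumbel variables. With probability at least $1-2\varepsilon$, none of them is clamped and the fresh loss has only one $\sigma\varepsilon$-minimiser.*

*Proof.* Some variable is clamped with probability at most $2|\mathcal F|e^{-\ell}=\varepsilon$. Let $L$ be the rest of the loss. Without clamping, the Gumbel-max identity says that $f$ is the minimiser with probability $p_f\propto e^{-L(f)/\sigma}$. By the same identity, it wins by more than $\sigma\varepsilon$ with probability
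$$\frac{p_fe^{-\varepsilon}}{p_fe^{-\varepsilon}+1-p_f}\ge p_fe^{-\varepsilon}.$$
Summing over $f$ gives at least $1-\varepsilon$. ∎

*Proof of Corollary 2.* By Lemma 11, $P_t(A)$ is at least the conditional probability that $f'_t\in A$, minus $2\varepsilon$. Apply Theorem 1 to $A$ and to its complement. ∎

*Proof of Proposition 4(a).* Here $\mathcal F$ consists of all possible functions $\pm(h-g)$, and a member's regulariser is infinite outside its own subclass. Put $h^\circ=g+\xi f^\star\in\mathcal H$. Then $f^\star=\xi(h^\circ-g)$, so $\phi(f^\star)$ is bounded. Also, $f-f^\star=\xi(h-h^\circ)$.

Apart from tie-breaking, the loss defining $P^0_t$ is
$$\phi_0(h)+\frac1{2r^2}\sum_s\big(h(x_s)-h^\circ(x_s)-r\xi U_s\big)^2 .$$
The variables $\xi U_s$, and the tie-breaking variables indexed by $h$, are jointly independent of $(\xi,h^\circ)$. The loss, as a function of $h$, is determined by these variables and $h^\circ$.

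The law of $(\xi,h^\circ)$ is within total variation distance $1/4$ of the product of its marginals. Under that product law, $\xi$ is independent of the loss. By Lemma 11, with probability at least $3/4$ there is only one $11\tau$-minimiser $\hat h$. Given this, $\xi(\hat h-h^\circ)(x)\ge0$ with probability at least $1/2$. Therefore $P^0_t(A_x)\ge\frac38-\frac14=\frac18$. ∎

*Proof of Proposition 4(b).* Write $f_\theta$ for the model with parameter $\theta$, and let $e_x=|y_x(1)-y_x(0)|$. Without clamping, the minimiser $\theta'$ of the loss defining $P^0_t$ is a posterior sample, under the uniform prior, given the labels $f^\star(x_s)+rU_s$.

We have
$$f_\theta(x)-f^\star(x)=\pm e_x\mathbf 1[(\theta-\theta^\star)\cdot x=1],$$
with a sign that does not depend on $\theta$. These signs can be absorbed into the $U_s$, so the law of $\theta'-\theta^\star$ does not depend on $\theta^\star$. We may therefore compute it with $\theta^\star$ uniform. Then $\theta'\cdot x$ and $\theta^\star\cdot x$ are conditionally i.i.d. bits, and they agree with probability at least $1/2$. Lemma 11 gives $p\ge1/4$.

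It remains to bound $d$. Rounds with $x_t=0$ or $e_{x_t}^2\le1/T$ contribute at most 1 in total. Split the other rounds into $O(\log(2T))$ classes, within each of which $e_{x_t}$ varies by a factor of at most 2.

Within a class, place each $x_t$ in the first of the buckets $1,2,\dots$ whose span does not contain it. Each bucket holds at most $k$ vectors. If $x_t$ enters bucket $l$, then any linear form that is nonzero at $x_t$ is nonzero somewhere in each earlier bucket. Hence $\rho_t\le4/l$, and the class contributes $O(k\log(2T))$. ∎

## C Proof of Theorem 5: lower bound on the ensemble size

Set $B=\lceil25+8\log(Dk)\rceil$, $n=16Bk$ and $\kappa=1/(4DkT)$. An *index* is a pair $i=(b,u)\in[D]\times[n]$, and $b$ is its *group*.

The actions are *safe*, *good*, a *tag* for each index, and a *probe* $(b',S)$ for each $b'\in[D]$ and $S\subset[n]$ with $|S|\le k$. The class consists of $f^\star$ and two models for each index $i=(b,u)$:

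| | safe | good | tag $i'$ | probe $(b',S)$ |
|---|---|---|---|---|
| $f^\star$ | $\frac12$ | $1$ | $0$ | $0$ |
| $f_i^+$ | $\frac12$ | $1$ | $\kappa(1+\mathbf 1[i'=i])$ | $\frac12\mathbf 1[b'=b]\,(1+\mathbf 1[u\in S])$ |
| $f_i^-$ | $\frac12$ | $0$ | $\kappa(1+\mathbf 1[i'=i])$ | $\frac12\mathbf 1[b'=b]$ |

The regulariser draws $i$ uniformly and sets $\phi(f_i^+)=0$, $\phi(f_i^-)=2$ and $\phi(f^\star)=B$. It is infinite elsewhere.

*Sizes.* The $l$th probe of a group has sensitivity at most $1/(1+l/4)$. The $l$th play of *good* has sensitivity at most $1/(1+l)$. Tags contribute at most $4\kappa^2T\le1$ in total. This gives the bound on $d$. The other bounds follow from $|\mathcal F|=2Dn+1$ and $|\mathcal X|\le2+Dn+D(en/k)^k$.

*Assumption 2.* The only case in which $f(x)<f^\star(x)$ is a model $f_i^-$ at *good*. It therefore suffices to show that, with probability at least $1/4$, the loss of $f_i^-$ exceeds that of another model by more than 1.

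Fix a design and condition on the group $b$. Let $ar^2$ be the number of probes of this group, and let $a_ur^2$ be the number of those with $u\in S$. Given $u$, equation (3) shows that loss differences are Gaussian. Each is therefore at least its mean with probability at least $1/2$.

- If $a\ge8B$, then $L'_t(f_i^-)-L'_t(f^\star)$ has mean at least $2-B+a/8\ge2$.
- If $a<8B$, then the average of $a_u$ over $u$ is at most $ka/n\le1/2$. So $a_u\le1$ with probability at least $1/2$. In that case, $L'_t(f_i^-)-L'_t(f_i^+)$ has mean at least $2-3a_u/8>1$.

*The environment.* It proceeds in three phases.

1. Offer all tags for $\lceil m\log(8m)\rceil$ rounds. Let $S_b$ be the set of $u$ for which tag $(b,u)$ was played, cut down to $k$ elements if necessary.
2. For each $b$ in turn, offer only the probe $(b,S_b)$ for $\lceil Br^2\rceil$ rounds.
3. From then on, offer *safe* and *good*.

We may assume that the first two phases fit within $T$ rounds, since otherwise the claim is trivial.

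Now put $a=\lceil Br^2\rceil/r^2\in[B,B+1]$. Let $H^j$ be the sum of $U^j_s/(2r)$ over the rounds in which member $j$'s group is probed. It is centred Gaussian with variance $a/4$. Consider four events.

- Every member is selected in phase 1. This fails with probability at most $1/8$.
- Every group contains at most $k$ members. This fails with probability at most $D(e/8)^k\le1/4$.
- For every $j$, $\sum_{s\le T}(2\kappa^2+2\kappa|U^j_s|)\le1$. By Markov's inequality, this fails with probability at most $4\kappa Tm\le1/8$.
- For every $j$, $|H^j|\le a/4$. This fails with probability at most $2me^{-B/8}\le1/4$.

All four hold with probability at least $1/4$. Assume that they do, and consider a member $j$ with index $i$.

In the normalisation (3), tags change the losses of $f_i^+$ and $f_i^-$ by the same amount, which is at most 1 in absolute value. Throughout phase 1, the member is therefore $f_i^+$, and it plays tag $i$ whenever it is selected. Hence every member's index is targeted in phase 2. At the end of that phase,
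$$L^j(f_i^+)-L^j(f_i^-)=\tfrac38a-2-H^j>1,\qquad L^j(f^\star)-L^j(f_i^-)\ge B-3-\tfrac18a+H^j>1 .$$

Every member now equals its $f_i^-$ and prefers *safe*. All models agree at *safe*, so no loss difference changes again. Every round of phase 3 thus incurs regret $1/2$, which proves the claim. ∎
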